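\documentclass[english,draftcls,12pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remrk}{Remark}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\exi}{\mathbb{M}}
\newcommand{\gs}{\gamma_{*}}
\newcommand{\ent}{\mathcal{H}}
\newcommand{\en}{\mathcal{E}}
\newcommand{\jet}{\mathcal{J}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A critical exponent for filtering multiband signals\\ with intermittent, jittered observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Censi (2009) showed that the critical arrival probability of Kalman filtering with intermittent observations depends on how the error covariance is averaged, and that it disappears for the Riemannian mean. This paper shows that outside finite-dimensional models the Riemannian mean can undergo a continuous phase transition, and computes its exponent. The signal is scalar, stationary and Gaussian. Its spectral density is bounded above and below on $q$ disjoint bands of total width $\gs<1$, and is zero elsewhere. Samples are taken at unit rate, with a known independent timing jitter of bounded density, and each arrives independently with probability $\gamma$. Without measurement noise, the Riemannian mean of the prediction error variance is, within constant factors, $(\gs-\gamma)_{+}^{2(1-\gs)/q}$. Thus the exponent counts the bands. With noise, the mean is determined within constant factors, uniformly in $\gamma$ and in the noise level $\sigma\le 1/2$. At the threshold it decays only as a power of $\log(1/\sigma)$. For one band the same law holds without jitter. For several bands it can fail without jitter.
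\end{abstract}

\section{Introduction}

Linear prediction was a spectral theory before Kalman~\cite{kalman} gave it a state space. Its central result, the Szeg\H{o}--Kolmogorov formula, expresses the prediction error of a stationary sequence as the geometric mean of its spectral density~\cite{szego}. The formula assumes that every past sample is available.

The effect of losing samples at random has mostly been studied for finite-dimensional systems. Sinopoli \emph{et al.}~\cite{sinopoli} found an arrival probability below which the expected error covariance diverges, and later work determined this probability~\cite{mo,park}. A stationary distribution nevertheless exists for every positive arrival probability~\cite{kar,censi}. Censi~\cite{censi} observed that the threshold moves when one averages standard deviations instead of covariances. He proposed the Riemannian mean for the Fisher metric as an intrinsic measure of performance, and proved that it has no threshold. This raises the question of whether packet losses can ever produce a transition that the intrinsic mean detects, and what such a transition looks like.

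Sampling theory suggests where to look. A signal whose spectrum has measure $\gs$ has $\gs$ degrees of freedom per unit time~\cite{landau}, so something should happen when the arrival rate reaches $\gs$. For one band, the corresponding completeness question is classical~\cite{bm,seip}; see also~\cite{ghosh}. The location of the threshold is therefore expected, and this paper is about the behavior near it.

Tulino \emph{et al.}~\cite{tulino07} studied the relevant randomly erased Toeplitz matrices as a problem of channel capacity. When the frequency response is also random, the limiting spectrum is given by free probability~\cite{tulino10,farrell}. For two free projections of equal trace, that spectrum has an inverse square root edge, against which the logarithm is integrable. The free model thus predicts that the Riemannian mean jumps at the threshold. Contiguous bands are known to be worse conditioned. Tucci and Whiting~\cite{tucci} showed that the least singular value of a square random Vandermonde matrix is exponentially small in the square root of its size, and Haikin and Zamir~\cite{haikin} observed that irregular spectra tolerate erasures much better than low-pass spectra. I am not aware of an earlier determination of the critical exponent, even for one band.

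The purpose of this paper is to compute that exponent for any finite number of bands, assuming timing jitter when there is more than one. Section~\ref{sec:example} gives the model, an example, and the main theorem. Section~\ref{sec:det} expresses the Riemannian mean through determinants, and relates Vandermonde determinants to fluctuations in the number of arrivals. Section~\ref{sec:bounds} proves matching upper and lower bounds. The main step is in the lower bound: jitter allows each sample to be replaced, at bounded average cost, by a measurement that sees essentially one band.

\paragraph*{\textmd{Notation}}
Let $A^{*}$ be the conjugate transpose of $A$, let $\|A\|_{F}$ be its Frobenius norm, and let $x_{+}=\max(x,0)$. The letter $C$ denotes positive constants that may change from line to line. They depend only on the spectral density and on the law of the jitter, and never on $\gamma$, $\sigma$, or the window length $N$. The same holds for the constants in $O(\cdot)$ and in $x\asymp y$, which means $y/C\le x\le Cy$. How large $N$ must be may depend on all the parameters. Let $\partial=(2\pi i)^{-1}d/dt$, so that $p(\partial)$ multiplies $e^{2\pi i\xi t}$ by $p(\xi)$. Area measure on $\mathbb{C}$ is $dA$.

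\section{Motivating example\label{sec:example}}

Let $x(t)$, $t\in\mathbb{R}$, be a centered stationary Gaussian signal with covariance
\[
K(t)=\int f(\xi)e^{2\pi i\xi t}\,d\xi .
\]
The signal may be circular complex, or real if $f$ is even. Throughout, $f$ vanishes outside $E=E_{1}\cup\dots\cup E_{q}$ and lies between two positive constants on $E$. The \emph{bands} $E_{a}$ are disjoint compact intervals of positive length, with total length $\gs<1$. A real low-pass signal has $q=1$, and a real band-pass signal has $q=2$.

In slot $k\in\mathbb{Z}$ the sensor takes the sample $x(t_{k})+\sigma\epsilon_{k}$ at time $t_{k}=k+J_{k}$, where $\epsilon_{k}$ is standard white Gaussian noise. The sample arrives if $\gamma_{k}=1$, where the $\gamma_{k}$ are independent Bernoulli variables with mean $\gamma$. Signal, noise, jitter and arrivals are mutually independent, and the filter knows the $t_{k}$ and $\gamma_{k}$. One of the following is assumed:
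\begin{itemize}
\item[(J)] the $J_{k}$ are i.i.d.\ with a bounded density on $[0,1)$;
\item[(L)] $q=1$ and $J_{k}=0$.
\end{itemize}
The jitter in (J) can be arbitrarily small.

Let $P$ be the conditional variance of $x(t_{0})$ given the samples received in slots $k<0$. It is a function of the times and the arrivals. For scalar variances the Fisher distance is proportional to $|\log(P_{1}/P_{2})|$, so the Riemannian mean of~\cite{censi} is
\[
\exi\{P\}=\exp\ex\{\log P\}.
\]
For $\sigma=0$ this formula is taken as the definition. It gives the barycenter in the sense of~\cite{sturm} when $\log P$ is integrable, and zero otherwise.

For comparison, consider a discrete-time signal with a nonzero rational spectral density, as produced by a stable finite-dimensional system. The Szeg\H{o}--Kolmogorov formula bounds $P$ below by a positive constant, for all $\gamma$ and all $\sigma\ge0$. The following elementary computation indicates that a band-limited signal behaves differently.

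\begin{prop}\label{prop:example}
Let $S$ be a uniformly random subset of $\{0,\dots,N-1\}$ with $n\ge1$ elements, where $N\ge2$, and let $\Phi=(N^{-1/2}e^{2\pi ijk/N})_{k\in S,\,0\le j<n}$. Then
\[
\frac{1}{n}\,\ex\log\det\Phi\Phi^{*}=-\frac{N-n}{N-1}\log N .
\]
\end{prop}
\begin{IEEEproof}
The Vandermonde formula gives $\det\Phi\Phi^{*}=N^{-n}\prod|1-e^{2\pi i(k-l)/N}|$, with the product over ordered pairs of distinct elements of $S$. Since $\prod_{j=1}^{N-1}|1-e^{2\pi ij/N}|=N$, each of the $n(n-1)$ factors has expected logarithm $(\log N)/(N-1)$.
\end{IEEEproof}

For $n\approx\gs N$, the geometric mean of the successive innovation variances is thus about $N^{-(1-\gs)}$. Heuristically, the rates $\gamma$ and $\gs$ cannot be told apart on windows shorter than $|\gamma-\gs|^{-2}$, which suggests the exponent $2(1-\gs)$. The main result confirms this for one band, and shows that $q$ bands divide the exponent by $q$.

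\begin{thm}\label{thm:main}
Assume (J) or (L), and let $\beta=2(1-\gs)/q$. Uniformly for $0<\gamma\le1$ and $0<\sigma\le1/2$,
\begin{equation}
\exi\{P\}\asymp\sigma^{2(1-\gs/\gamma)_{+}}\left(|\gamma-\gs|+\frac{1}{\log(1/\sigma)}\right)^{\beta}.\label{eq:main}
\end{equation}
For $\sigma=0$, one has $\exi\{P\}\asymp(\gs-\gamma)^{\beta}$ if $\gamma<\gs$, and $\exi\{P\}=0$ if $\gamma\ge\gs$.
\end{thm}

\begin{remrk}\label{rem:jitter}
For $q\ge2$ the jitter cannot simply be omitted. Take $J_{k}=0$, and let $f$ be the indicator of $\bigcup_{j=0}^{q-1}[j/q,(j+\gs)/q]$. Then $K(k)=0$ unless $q$ divides $k$, and $K(qk)=\int_{0}^{\gs}e^{2\pi i\xi k}d\xi$. The sampled signal consists of $q$ independent interleaved one-band signals. By case (L), its exponent is $2(1-\gs)$, and any jitter as in (J) changes this to $2(1-\gs)/q$. This parallels the observation of Park and Sahai~\cite{park} that nonuniform sampling breaks eigenvalue cycles.
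\end{remrk}

\section{Riemannian means and determinants\label{sec:det}}

Unless stated otherwise, $0<\sigma\le1/2$ from now on. Write
\[
T=\log\sigma^{-2}>1,\qquad\Delta=\gamma-\gs,\qquad v=\gamma(1-\gamma).
\]

There is one sampling time per slot. Majorizing $f$ by a Schwartz function and applying Schur's test shows that the matrix $(K(t_{k}-t_{l}))_{k,l}$ has norm at most a constant $C_{0}$. A linear predictor whose signal part is $\hat{x}$ therefore has error at least
\[
\ex|x(t_{0})-\hat{x}|^{2}+\frac{\sigma^{2}}{C_{0}}\,\ex|\hat{x}|^{2}\ge\frac{K(0)\sigma^{2}}{C_{0}+\sigma^{2}},
\]
where the times and arrivals are held fixed. Hence $P\asymp P+\sigma^{2}$.

Let $\Lambda=\{0\le k<N:\gamma_{k}=1\}$, $n=|\Lambda|$, and $K_{\Lambda}=(K(t_{k}-t_{l}))_{k,l\in\Lambda}$. The determinant of $\sigma^{2}I+K_{\Lambda}$ is the product of the successive innovation variances. The prediction variance from a finite past decreases to $P$, and it does not depend on the current arrival. By stationarity and bounded convergence,
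\begin{equation}
\ent(\gamma)\triangleq\gamma\,\ex\log(P+\sigma^{2})=\lim_{N\to\infty}\frac{1}{N}\,\ex\log\det(\sigma^{2}I+K_{\Lambda}).\label{eq:H}
\end{equation}
Each additional sample multiplies the determinant by at least $\sigma^{2}$, so
\begin{equation}
\ent(\gamma)\ge\ent(\gamma')-T(\gamma-\gamma')\qquad\text{for }\gamma'\le\gamma.\label{eq:thin}
\end{equation}
Replacing $f$ by the indicator of $E$ changes~\eqref{eq:H} by $O(1)$. We make this replacement in the estimates of $\ent$.

It is convenient to make time periodic. Let $F_{a}=E_{a}\cap N^{-1}\mathbb{Z}$ and $F=\bigcup_{a}F_{a}$. Put $m_{a}=|F_{a}|$, $m=|F|$, $\rho_{a}=m_{a}/N$ and $\rho=m/N$. Then $\rho\to\gs$, and we assume $\rho<1$. Define
\[
\Phi=\big(N^{-1/2}e^{2\pi i\xi t_{k}}\big)_{k\in\Lambda,\ \xi\in F}.
\]
The entries of $\Phi\Phi^{*}$ are values of a kernel $K_{N}$ that converges to $K$ locally uniformly. Both kernels are bounded by $C/(1+\operatorname{dist}(t,N\mathbb{Z}))$. For fixed $L$, the pairs with $|k-l|\le L$ or $|k-l|\ge N-L$ contribute $o(N)$ to $\|\Phi\Phi^{*}-K_{\Lambda}\|_{F}^{2}$, and the other pairs contribute $O(N/L)$. Thus $\|\Phi\Phi^{*}-K_{\Lambda}\|_{F}=o(\sqrt{N})$. On positive semidefinite matrices, $\log\det(\sigma^{2}I+\cdot)$ is $\sigma^{-2}\sqrt{N}$-Lipschitz in this norm. We may therefore replace $K_{\Lambda}$ by $\Phi\Phi^{*}$ in~\eqref{eq:H}. The Cauchy--Binet formula gives
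\begin{equation}
\det(\sigma^{2}I+\Phi\Phi^{*})=\sum_{\substack{S\subset\Lambda,\ F'\subset F\\ |S|=|F'|}}\sigma^{2(n-|S|)}\,|\det\Phi_{S,F'}|^{2}.\label{eq:CB}
\end{equation}

For a multiset $Y$ of $s$ points of $\mathbb{R}/N\mathbb{Z}$, define
\[
Q(Y)=N^{-s}\prod_{j\ne l}\Big|2\sin\frac{\pi(y_{j}-y_{l})}{N}\Big|,\qquad
\en(Y)=\int_{1}^{\infty}\!\!\int_{0}^{N}\Big(Y[t,t+\ell)-\frac{s\ell}{N}\Big)^{2}dt\,\frac{d\ell}{\ell^{2}}.
\]
Here $Y[t,t+\ell)$ counts the points of the periodic extension of $Y$. If $s=m_{a}$, then $Q(Y)$ is the Gram determinant of the rows $(N^{-1/2}e^{2\pi i\xi y})_{\xi\in F_{a}}$, $y\in Y$. The link between logarithmic energy and counting fluctuations is familiar from log-gases~\cite{leble}. The exact form needed here comes from decomposing the logarithm into tent functions, in the manner of~\cite{hainzl}.

\begin{lemma}\label{lem:energy}
If $s\le N$, then $\log Q(Y)\le-\en(Y)+N$. If moreover the points are at least $2/3$ apart, then $\log Q(Y)\ge-\en(Y)-CN$.
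\end{lemma}
\begin{IEEEproof}
Expanding the square gives $\en(Y)=\sum_{j,l}\kappa(y_{j}-y_{l})$, where
\[
\kappa(d)=\int_{1}^{\infty}k_{\ell}(d)\frac{d\ell}{\ell^{2}},\qquad k_{\ell}(d)=\sum_{j\in\mathbb{Z}}(\ell-|d+jN|)_{+}-\frac{\ell^{2}}{N}.
\]
The function $k_{\ell}$ has mean zero and Fourier coefficients $N\sin^{2}(\pi j\ell/N)/(\pi j)^{2}$. In particular, $\kappa$ is continuous. Integrating these coefficients against $\ell^{-2}d\ell$ over $(0,\infty)$ gives $1/(2|j|)$, which are the coefficients of $-\log|2\sin(\pi d/N)|$.

For $|d|\le N/2$, the range $\ell<1$ contributes $g(|d|)-1/N$, where $g(d)=d-1-\log d\ge0$ on $(0,1)$ and $g=0$ on $[1,\infty)$. Hence
\[
\kappa(d)=-\log|2\sin(\pi d/N)|-g(|d|)+1/N,\qquad\kappa(0)=\log(N/2\pi)+1+1/N.
\]
For distinct points it follows that
\[
\log Q(Y)=-\en(Y)-\sum_{j\ne l}g(\operatorname{dist}(y_{j},y_{l}))+s(1-\log2\pi)+s^{2}/N,
\]
which gives both claims. If two points coincide, then $Q(Y)=0$.
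\end{IEEEproof}

\section{Bounds for the Riemannian mean\label{sec:bounds}}

The role of $q$ can now be explained. The energy $\en$ is quadratic in the fluctuations of the arrivals. If the bands share these fluctuations equally, each pays $1/q^{2}$ of the energy, and together they pay $1/q$. The upper bound shows that one cannot do better. The lower bound shows that equal sharing is achieved, although every sample contains all the bands.

\subsection{Upper bound}

\begin{prop}\label{prop:upper}
For $0<\gamma\le1$,
\[
\ent(\gamma)\le-T\Delta_{+}+\frac{2v}{q}\log(|\Delta|+1/T)+C.
\]
\end{prop}
\begin{IEEEproof}
Apply the Laplace expansion, band by band, to each minor in~\eqref{eq:CB}. There are at most $e^{CN}$ terms in all. Hence there are disjoint sets $S_{a}\subset\Lambda$, with union $S$ and $|S_{a}|\le m_{a}$, such that
\[
\det(\sigma^{2}I+\Phi\Phi^{*})\le e^{CN}\sigma^{2(n-|S|)}\prod_{a}\det\big(\Phi_{S_{a},F_{a}}\Phi_{S_{a},F_{a}}^{*}\big).
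\]
The squared distance from the row $(N^{-1/2}e^{2\pi i\xi t})_{\xi\in F_{a}}$ to a fixed subspace of codimension $j$ has average $j/N$ over $t\in[0,N)$. Adding points one at a time, we can thus complete the times in $S_{a}$ to a set $Y_{a}$ of $m_{a}$ points. If $j$ points are added, the Gram determinant is multiplied by at least $j!/N^{j}\ge e^{-N}$. Let $Y$ be the multiset union of the $Y_{a}$. By Cauchy--Schwarz, $\sum_{a}\en(Y_{a})\ge\en(Y)/q$. With $d=\min(n,m)-|S|\ge0$, Lemma~\ref{lem:energy} yields
\begin{equation}
\log\det(\sigma^{2}I+\Phi\Phi^{*})\le CN-T(n-m)_{+}-Td-\en(Y)/q.\label{eq:up}
\end{equation}

Set $\eta=|\Delta|+12/T$. If $\eta\ge1$, the claim follows from $\en\ge0$, so assume $\eta<1$. Let $B_{\ell}(t)$ be the number of arrival times in the periodic window $[t,t+\ell)$, minus $\gamma\ell$. The multiset $Y$ is obtained from the arrival times by $|n-m|+2d$ insertions and deletions. Therefore
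\[
\int_{0}^{N}\big|Y[t,t+\ell)-\rho\ell-B_{\ell}(t)\big|\,dt\le\ell\,\big(|n-m|+|m-\gamma N|+2d\big).
\]
Put $\lambda_{\ell}=(\ell/\eta)^{1/3}$. The function $u\mapsto\min(u^{2},\lambda_{\ell}^{2})$ is $2\lambda_{\ell}$-Lipschitz, and $\int_{1}^{\eta^{-2}}\lambda_{\ell}\,d\ell/\ell\le3/\eta$. Thus
\begin{equation}
\en(Y)\ge\int_{1}^{\eta^{-2}}\!\!\int_{0}^{N}\min(B_{\ell}^{2},\lambda_{\ell}^{2})\,dt\,\frac{d\ell}{\ell^{2}}-\frac{6}{\eta}\big(|n-m|+|m-\gamma N|+2d\big).\label{eq:robust}
\end{equation}
Since $12/\eta\le T$, the term involving $d$ is absorbed by $-Td$ in~\eqref{eq:up}. The rest of the subtracted term has expectation at most $12N+o(N)$.

By independence of the slots, $\ex B_{\ell}^{2}\ge v(\ell-2)$ and $\ex B_{\ell}^{4}\le C\ell^{2}$. Using $\min(u^{2},\lambda^{2})\ge u^{2}-u^{4}/\lambda^{2}$, the integral in~\eqref{eq:robust} has expectation at least
\[
N\int_{1}^{\eta^{-2}}\Big(\frac{v}{\ell}-\frac{C}{\ell^{2}}-C\Big(\frac{\eta}{\ell}\Big)^{2/3}\Big)d\ell\ge N\big(2v\log(1/\eta)-C\big).
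\]
Take expectations in~\eqref{eq:up}, divide by $N$, and let $N\to\infty$.
\end{IEEEproof}

\subsection{Sharing the arrivals among the bands\label{sub:share}}

In this subsection and the next three, fix $\gamma\le(1+\gs)/2$ with $\Delta\ne0$. For random $N$-periodic functions, $\|\cdot\|_{p}$ is the $L^{p}$ norm with respect to both the probability and $dt/N$.

We first change $\Lambda$ into a set of exactly $m$ slots, using the stationary queue of Loynes~\cite{loynes}. Extend $\gamma_{0},\dots,\gamma_{N-1}$ periodically. Define $A(0)=0$, $A(k+1)=A(k)+\gamma_{k}$, and $B(k)=A(k)-\rho k$. Put
\[
R(k)=\begin{cases}-\min_{j\le k}B(j), & n\le m,\\ -\max_{j\le k}B(j), & n>m,\end{cases}\qquad Z(k)=B(k)+R(k).
\]
The extremum is attained in $[k-N,k]$. Hence $Z$ is $N$-periodic, $|Z|\le N$, and $R(k+N)=R(k)+m-n$. For real $t$, set $Z(t)=Z(\lfloor t\rfloor)$.

If $n\le m$, then $R$ is nondecreasing and moves only at empty slots. If $n>m$, then $R$ is nonincreasing and moves only at occupied slots. Its steps are smaller than one. So $A+\lfloor R\rfloor$ is the counting function of a periodic set $\Lambda'$ with $m$ slots per period, and
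\[
S\triangleq\Lambda\cap\Lambda'\quad\text{has }\min(n,m)\text{ elements}.
\]

\begin{lemma}\label{lem:queue}
For each fixed $p\ge1$ and all large $N$,
\begin{equation}
\|Z(\cdot+\ell)-Z\|_{p}\le C_{p}(1+|\ell|)^{1/2}\qquad(\ell\in\mathbb{R}).\label{eq:holder}
\end{equation}
Moreover, any random periodic function $D$ with $\|D-Z/q\|_{2}\le C$ satisfies
\begin{equation}
\int_{1}^{\infty}\|D(\cdot+\ell)-D\|_{2}^{2}\,\frac{d\ell}{\ell^{2}}\le\frac{2v}{q^{2}}\log\frac{1}{|\Delta|}+C.\label{eq:sharp}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Except on an event of probability exponentially small in $N$, the number $n-m$ has the sign of $\Delta$. In that case $|Z(k)|$ is the maximum of a random walk with $N$ independent steps and drift $-|\gamma-\rho|\le-|\Delta|/2$. By Hoeffding's lemma and the maximal inequality, this maximum exceeds $u$ with probability at most $e^{-4|\Delta|u}$. Since $|Z|\le N$ always, we get $\|Z\|_{p}\le C_{p}/|\Delta|$ for large $N$. This proves~\eqref{eq:holder} for $|\ell|\ge\Delta^{-2}$. It also bounds the contribution of that range to~\eqref{eq:sharp} by $C$.

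For the remaining range it suffices to take integers $1\le\ell\le\Delta^{-2}$, because the steps of $Z$ are at most one. The variable $\Gamma=|R(k+\ell)-R(k)|$ is at most $\max_{0\le j\le\ell}|B(k+j)-B(k)|$. That maximum has $L^{p}$ norm at most $C_{p}\sqrt{\ell}$, which proves~\eqref{eq:holder}.

By monotonicity of $R$ and cyclic symmetry, $\ex\Gamma=\ell\,\ex|n-m|/N\le2|\Delta|\ell$. Hence
\[
\ex\Gamma^{2}\le(\ex\Gamma)^{1/2}(\ex\Gamma^{3})^{1/2}\le C\ell\,(|\Delta|\sqrt{\ell})^{1/2}.
\]
The increment of $B$ has $L^{2}$ norm at most $\sqrt{v\ell}+2|\Delta|\ell$. Together these give
\[
\|D(\cdot+\ell)-D\|_{2}^{2}\le v\ell/q^{2}+C\ell\,(|\Delta|\sqrt{\ell})^{1/4}+C\sqrt{\ell}.
\]
Integrating against $\ell^{-2}d\ell$ over $[1,\Delta^{-2}]$ proves~\eqref{eq:sharp}.
\end{IEEEproof}

Next we give each band a regular set of target times that carries the fraction $1/q$ of $Z$. Let $\varepsilon=\frac14\min_{a}|E_{a}|$, and define
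\[
\theta(t)=\frac{1}{q}\min_{k\in\mathbb{Z}}\big(Z(k)+\varepsilon|t-k|\big),\qquad\varphi_{a}(t)=\rho_{a}t+\theta(t),\qquad Y_{a}=\varphi_{a}^{-1}(\mathbb{Z}).
\]
For large $N$, the slope of $\varphi_{a}$ lies in $[\rho_{a}/2,3\rho_{a}/2]$. So $Y_{a}$ is periodic with $m_{a}$ points per period, and these points are at least $2/3$ apart. Its counting discrepancy is $D_{a}(t)=\lfloor\varphi_{a}(t)\rfloor-\rho_{a}t$.

For integer $k$,
\[
0\le Z(k)-q\theta(k)\le\sup_{\ell\in\mathbb{Z}}\big(|Z(k+\ell)-Z(k)|-\varepsilon|\ell|\big).
\]
By~\eqref{eq:holder} with $p=28$, the twelfth moment of the right side is at most $C\sum_{\ell\ge1}\ell^{14}(\varepsilon\ell)^{-16}\le C$. Therefore
\begin{equation}
\|D_{a}-Z/q\|_{12}\le C.\label{eq:Da}
\end{equation}
Lemmas~\ref{lem:energy} and~\ref{lem:queue} now give
\begin{equation}
\ex\sum_{a}\log Q(Y_{a})\ge N\Big(\frac{2v}{q}\log|\Delta|-C\Big).\label{eq:target}
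\end{equation}

Finally, match $\Lambda'$ with the multiset union of the $Y_{a}$ in increasing order. The slot $k$ at which $A+\lfloor R\rfloor$ steps up to $j$ is matched with the point $y_{k}$ at which $\sum_{a}\lfloor\varphi_{a}\rfloor$ first reaches $j$. Let $a(k)$ be the band of $y_{k}$, with ties broken in the order of the bands. The function $\varphi=\sum_{a}\varphi_{a}$ has slope at least $\rho/2$, and
\[
\varphi(y_{k})=j+O(1)=\rho k+Z(k)+O(1),\qquad\varphi(k)=\rho k+q\theta(k).
\]
So $|y_{k}-t_{k}|\le C(1+|Z(k)-q\theta(k)|)$, and
\begin{equation}
\ex\sum_{k\in S}|y_{k}-t_{k}|^{2}\le CN.\label{eq:match}
\end{equation}

\subsection{Derivatives of the observations}

The only use of jitter is to show that the determinant is, on average, not much smaller than a suitably weighted sum of its derivatives. For a trigonometric polynomial $u$ with values in a Hilbert space, let
\[
\jet u=(e^{-r^{2}}\partial^{r}u)_{r\ge0}.
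\]
This is again a Hilbert space valued trigonometric polynomial with the same frequencies, and $\|\jet u\|\ge\|u\|$ pointwise. The next estimate is in the spirit of Mahler's inequality for derivatives~\cite{mahler}.

\begin{lemma}\label{lem:jet}
If $u\not\equiv0$ has frequencies in $[-\Omega,\Omega]\cap N^{-1}\mathbb{Z}$, then
\[
\frac{1}{N}\int_{0}^{N}\log\frac{\|\jet u(t)\|}{\|u(t)\|}\,dt\le C(\Omega).
\]
\end{lemma}
\begin{IEEEproof}
Let $\langle\cdot\rangle$ denote the average over a period. Suppose first that $u$ is scalar. Write $u=z^{-s}p(z)$, with $z=e^{2\pi it/N}$, $s=\lfloor\Omega N\rfloor$ and $\deg p\le2s$. Summing over the zeros $\alpha$ of $p$,
\[
N\,\frac{\partial u}{u}=-s+\sum_{|\alpha|\le1}\frac{1}{1-\alpha/z}+\sum_{|\alpha|>1}1-\sum_{|\alpha|>1}\frac{1}{1-z/\alpha}.
\]
The first and last sums are boundary values of functions $h$ that are analytic in the disc, in the variables $1/z$ and $z$ respectively, with $\re h\ge0$ and $0\le h(0)\le2s$. Since $|h|^{1/2}\le\sqrt{2}\re h^{1/2}$, the mean value property and Fatou's lemma give Kolmogorov's bound $\langle|h|^{1/2}\rangle\le2\sqrt{s}$. Hence
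\begin{equation}
\big\langle(\|\partial u\|/\|u\|)^{1/2}\big\rangle\le C(\Omega).\label{eq:kolm}
\end{equation}
For vector $u$, apply this to the inner product of $u$ with a standard complex Gaussian vector in the span of its coefficients. At each $t$, with probability at least $1/2$, the scalar ratio is at least a quarter of the vector ratio. So~\eqref{eq:kolm} holds for vector $u$ as well.

We may assume that $u$ is not constant, so that no derivative vanishes identically. Let $w_{r}=\|\partial^{r}u\|/\|u\|$. This is a product of $r$ ratios of the form in~\eqref{eq:kolm}, so H\"older's inequality gives $\langle w_{r}^{1/(2r)}\rangle\le C(\Omega)$. Finally,
\[
\log\frac{\|\jet u\|}{\|u\|}\le C+\sum_{r\ge1}\Big(\log w_{r}-\frac{r^{2}}{2}\Big)_{+}\le C+\sum_{r\ge1}2r\,e^{-r/4}w_{r}^{1/(2r)}.
\]
Averaging proves the lemma.
\end{IEEEproof}

Let $\Psi$ be the vector of the weighted minors in~\eqref{eq:CB}, so that $\|\Psi\|^{2}=\det(\sigma^{2}I+\Phi\Phi^{*})$. In each of the $n$ arrival times, it is a nowhere vanishing trigonometric polynomial with frequencies in $F\cup\{0\}$. Let $\widehat{\Psi}$ be the result of applying $\jet$ in each of these variables.

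\begin{lemma}\label{lem:free}
Under (J), $\ex\log\|\widehat{\Psi}\|\le\ex\log\|\Psi\|+CN$.
\end{lemma}
\begin{IEEEproof}
Condition on $n$, label the arrivals in a uniformly random order, and apply $\jet$ one variable at a time. Given the other $n-1$ times, the current arrival occupies a uniform slot among the remaining $N-n+1$. Its time thus has density at most $C/(N-n+1)$ on $[0,N)$. The integrand in Lemma~\ref{lem:jet} is nonnegative, so each step increases the expected logarithm by at most $CN/(N-n+1)$. For binomial $n$ one has $\ex\{n/(N-n+1)\}\le\gamma/(1-\gamma)\le C$.
\end{IEEEproof}

Because $\widehat{\Psi}$ contains all mixed derivatives at once, we are free to choose a differential operator for each sample after seeing the whole configuration.

\subsection{Separation of the bands}

Identify $c\in\mathbb{C}^{F}$ with the function $u(t)=N^{-1/2}\sum_{\xi}c_{\xi}e^{2\pi i\xi t}$, and let $u_{a}$ be its part with frequencies in $F_{a}$. The ideal measurement is the $m\times m$ matrix
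\[
\Xi_{0}:u\mapsto\big(u_{a(k)}(y_{k})\big)_{k\in\Lambda'},\qquad|\det\Xi_{0}|^{2}=\prod_{a}Q(Y_{a}),
\]
where $k$ runs over one period. Given polynomials $p_{k}$, $k\in S$, let $\Xi$ be obtained from $\Xi_{0}$ by replacing each row $k\in S$ by $u\mapsto(p_{k}(\partial)u)(t_{k})$.

Fix $\delta>0$ such that the closed $2\delta$-neighborhoods $\mathcal{K}_{a}\subset\mathbb{C}$ of the bands are disjoint. Taking $y$ over one period of $Y_{a}$, define
\[
G_{a}(z)=\prod_{y}2\sin\frac{\pi(z-y)}{N},\qquad U_{a}(z)=\log|G_{a}(z)|-\pi\rho_{a}\im z\quad(\im z>0).
\]
The accuracy required of $p_{k}$ is governed by
\[
X(t)=\max_{a,b}\ \sup_{\im z\ge2}\Big(|U_{b}(t+z)-U_{a}(t+2i)|-\frac{\delta}{2}|z|\Big)_{+}.
\]
The functions $U_{a}$ can be large when $\Delta$ is small. Since all the bands carry the same fluctuation $Z/q$, the differences in $X$ remain under control.

\begin{lemma}\label{lem:X}
$\ex\sum_{k\in S}X(y_{k})^{2}\le CN$.
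\end{lemma}
\begin{IEEEproof}
We have $U_{a}(z)=\re\sum_{y}\log(1-e^{2\pi i(z-y)/N})$. Comparing Fourier coefficients shows that $U_{a}(\cdot+i\tau)$ is $\pi$ times the conjugate function of the convolution of $D_{a}$ with the Cauchy density of scale $\tau$. By M.~Riesz's theorem~\cite{duren}, conjugation is bounded on $L^{12}$ of the circle. The Cauchy law has a finite moment of order $1/2$. Minkowski's inequality,~\eqref{eq:holder} and~\eqref{eq:Da} therefore give
\[
\|U_{b}(\cdot+z)-U_{a}(\cdot+2i)\|_{12}\le C|z|^{1/2}\qquad(\im z\ge1).
\]
Consequently the function
\[
V(t)=\sum_{a,b}\int_{\im z\ge1}|U_{b}(t+z)-U_{a}(t+2i)|^{12}\,|z|^{-9}\,dA(z)
\]
satisfies $\|V\|_{1}\le C$. The difference inside the integral is harmonic in $z$. By the mean value property on unit discs, its modulus is at most $CV(t)^{1/12}|z|^{3/4}$ for $\im z\ge2$. Thus $X\le CV^{1/3}$, and $\|X\|_{2}\le C$.

The triangle inequality gives $X(y)\le2X(t)+C$ when $|y-t|\le1$. A unit interval contains at most $2q$ target points, so the sum is at most $C\int_{0}^{N}(1+X^{2})\,dt$.
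\end{IEEEproof}

\begin{lemma}\label{lem:separate}
For every realization, there are polynomials $p_{k}$, $k\in S$, such that $|\det\Xi|\ge2^{-m}|\det\Xi_{0}|$. They can be chosen with degree at most $Cr_{k}$ and coefficients at most $e^{Cr_{k}}$ in modulus, where
\[
r_{k}=1+|y_{k}-t_{k}|+X(y_{k}).
\]
\end{lemma}
\begin{IEEEproof}
\emph{1) Choice of the polynomials.} The union of the $\mathcal{K}_{b}$ has connected complement. By Runge's theorem, there is a polynomial $\chi_{a}$ that is within $1/100$ of $1_{\{a=b\}}$ on each $\mathcal{K}_{b}$. Then
\[
\sum_{j>r/2}\binom{r}{j}\chi_{a}^{j}(1-\chi_{a})^{r-j}
\]
is within $4^{-r}$ of the same values. Take $a=a(k)$ and $d_{k}=y_{k}-t_{k}$. Let $p_{k}(\zeta)$ be the product of this polynomial and the Taylor polynomial of degree $r$ of $e^{2\pi i\zeta d_{k}}$. The entire functions
\[
e_{k,b}(\zeta)=p_{k}(\zeta)e^{-2\pi i\zeta d_{k}}-1_{\{a(k)=b\}}
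\]
satisfy $|e_{k,b}|\le3e^{C|d_{k}|-r}$ on $\mathcal{K}_{b}$. Let $\varepsilon_{0}>0$ be a small constant, fixed in step 4. A choice $r\le Cr_{k}$ ensures
\begin{equation}
\sup_{\mathcal{K}_{b}}|e_{k,b}|\le\varepsilon_{0}e^{-X(y_{k})}.\label{eq:leak}
\end{equation}
The degree is at most $Cr_{k}$. The bound on the coefficients holds because their $\ell^{1}$ norm is submultiplicative. By construction,
\begin{equation}
((\Xi-\Xi_{0})u)_{k}=\sum_{b}(e_{k,b}(\partial)u_{b})(y_{k})\qquad(k\in S).\label{eq:error}
\end{equation}

\emph{2) A local bound for multipliers.} Let $\mu_{b}$ be the midpoint of $F_{b}$, and let $\tilde{u}_{b}(z)=e^{-2\pi i\mu_{b}z}u_{b}(z)$. We claim that, for entire $h$ and real $y$,
\begin{equation}
|(h(\partial)u_{b})(y)|^{2}\le C\sup_{\mathcal{K}_{b}}|h|^{2}\int_{\mathbb{C}}|\tilde{u}_{b}(y+z)|^{2}e^{-2\pi\rho_{b}|\im z|-2\delta|z|}\,dA(z).\label{eq:polya}
\end{equation}
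This follows from P\'olya's representation~\cite{boas}. Write $u_{b}(y+z)=\sum_{\xi}\alpha_{\xi}e^{2\pi i\xi z}$. Let $I_{b}$ be the interval of length $\rho_{b}$ centered at $\mu_{b}$. The curve at distance $\delta$ from $I_{b}$ lies in $\mathcal{K}_{b}$ for large $N$. Integrating along it,
\[
(h(\partial)u_{b})(y)=\frac{1}{2\pi i}\oint h(\zeta)\sum_{\xi}\frac{\alpha_{\xi}}{\zeta-\xi}\,d\zeta.
\]
For $\zeta$ on the curve, convexity gives a unit complex number $\omega$ with $\re(i(\xi-\zeta)\omega)\le-\delta$ for all $\xi\in I_{b}$. Then
\[
\sum_{\xi}\frac{\alpha_{\xi}}{\zeta-\xi}=2\pi i\omega\int_{0}^{\infty}u_{b}(y+s\omega)e^{-2\pi i\zeta s\omega}\,ds.
\]
The integrand has modulus at most $|\tilde{u}_{b}(y+s\omega)|e^{-\pi\rho_{b}s|\im\omega|-2\pi\delta s}$. So the sum is bounded by $C\sup_{z}|\tilde{u}_{b}(y+z)|e^{-\pi\rho_{b}|\im z|-\delta|z|}$. The mean value inequality on unit discs now gives~\eqref{eq:polya}.

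\emph{3) A weighted sampling inequality.} For real $t$ and $\tau$, put $W_{b}(t+i\tau)=|G_{b}(t+i|\tau|+2i)|$. For $y$ in one period of $Y_{b}$, put $c_{y}=\tilde{u}_{b}(y)/G_{b}'(y)$. We claim that
\begin{equation}
\int_{0}^{N}\frac{|\tilde{u}_{b}(t+i\tau)|^{2}}{W_{b}(t+i\tau)^{2}}\,dt\le C\sum_{y}|c_{y}|^{2}\qquad(\tau\in\mathbb{R}).\label{eq:sampling}
\end{equation}
Trigonometric Lagrange interpolation gives
\[
\frac{\tilde{u}_{b}(z)}{G_{b}(z)}=\sum_{y}c_{y}\,\frac{\pi/N}{\sin(\pi(z-y)/N)}.
\]
For $\tau\ge1$, a geometric series and Parseval's identity yield
\[
\int_{0}^{N}\Big|\frac{\tilde{u}_{b}}{G_{b}}(t+i\tau)\Big|^{2}dt=\frac{4\pi^{2}}{N}\sum_{j\ge0}e^{-2\pi(2j+1)\tau/N}\Big|\sum_{y}c_{y}e^{-\pi i(2j+1)y/N}\Big|^{2}.
\]
The large sieve~\cite{mv} states that, for points $\alpha_{l}$ at least $\kappa$ apart modulo one, the sum of $|\sum_{l}c_{l}e^{2\pi ij\alpha_{l}}|^{2}$ over $N$ consecutive integers $j$ is at most $(N+\kappa^{-1})\sum_{l}|c_{l}|^{2}$. Applying it to successive blocks, with $\kappa=2/(3N)$, bounds the last display by $C\sum_{y}|c_{y}|^{2}$. The same bound holds for $\tau\le-1$.

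The function $\tilde{u}_{b}(z)/G_{b}(z+2i)$ is analytic for $\im z>-2$, and it changes sign under $z\mapsto z+N$. By Parseval's identity, its mean square on the line $\im z=\tau$ is convex in $\tau$. Since $|G_{b}(t+i\tau)|$ is even in $\tau$ and increasing in $|\tau|$, its modulus is at most $|\tilde{u}_{b}/G_{b}|$ for $\tau=-1$ and for $\tau\ge1$. This proves~\eqref{eq:sampling} for $\tau\ge0$. The case $\tau\le0$ is symmetric.

\emph{4) The perturbation is small.} Let $g_{k}=|G_{a(k)}'(y_{k})|$. For $y\in Y_{a}$, the separation of the points gives
\[
\frac{|G_{a}(y+2i)|}{|G_{a}'(y)|}=\frac{N}{\pi}\sinh\frac{2\pi}{N}\prod_{y'\ne y}\Big(1+\frac{\sinh^{2}(2\pi/N)}{\sin^{2}(\pi(y-y')/N)}\Big)^{1/2}\le C.
\]
By the definition of $X$, it follows that for all $b$ and $z$,
\[
W_{b}(y_{k}+z)\,e^{-\pi\rho_{b}|\im z|}\le Cg_{k}\,e^{X(y_{k})+\delta|z|/2}.
\]
Combining this with~\eqref{eq:leak},~\eqref{eq:error} and~\eqref{eq:polya},
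\[
\frac{|((\Xi-\Xi_{0})u)_{k}|^{2}}{g_{k}^{2}}\le C\varepsilon_{0}^{2}\sum_{b}\int_{\mathbb{C}}\frac{|\tilde{u}_{b}(w)|^{2}}{W_{b}(w)^{2}}\,e^{-\delta|w-y_{k}|}\,dA(w).
\]
The ratio $|\tilde{u}_{b}|/W_{b}$ is $N$-periodic. The sum of $e^{-\delta|w-y|}$ over all target points $y\in\mathbb{R}$ is at most $Ce^{-\delta|\im w|/2}$. Summing over $k$ and using~\eqref{eq:sampling}, we get
\[
\sum_{k}\frac{|((\Xi-\Xi_{0})u)_{k}|^{2}}{g_{k}^{2}}\le C\varepsilon_{0}^{2}\sum_{k}\frac{|(\Xi_{0}u)_{k}|^{2}}{g_{k}^{2}},
\]
with both sums over one period of $\Lambda'$. This $C$ does not depend on $\varepsilon_{0}$, so we can fix $\varepsilon_{0}$ with $C\varepsilon_{0}^{2}\le1/4$. Then $\Xi\Xi_{0}^{-1}$ is similar to a matrix within $1/2$ of the identity in operator norm. Its determinant has modulus at least $2^{-m}$.
\end{IEEEproof}

\subsection{Lower bound}

\begin{prop}\label{prop:lower}
Under (J) or (L), if $0<\gamma\le(1+\gs)/2$ and $\gamma\ne\gs$, then
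\[
\ent(\gamma)\ge-T\Delta_{+}+\frac{2v}{q}\log|\Delta|-C.
\]
\end{prop}
\begin{IEEEproof}
Assume (J). Take the polynomials $p_{k}(\zeta)=\sum_{r}p_{k,r}\zeta^{r}$ of Lemma~\ref{lem:separate}, and let $\Xi_{S}$ consist of the rows of $\Xi$ indexed by $S$. The other rows have norm at most one, so $|\det\Xi|^{2}\le\det\Xi_{S}\Xi_{S}^{*}$.

Each maximal minor of $\Xi_{S}$ is obtained from the corresponding minor $\det\Phi_{S,F'}$ by applying $p_{k}(\partial)$ in the variable $t_{k}$, for every $k\in S$, with the coefficients held fixed. Cauchy--Binet and Cauchy--Schwarz therefore give
\[
\sigma^{2(n-|S|)}\det\Xi_{S}\Xi_{S}^{*}\le\|\widehat{\Psi}\|^{2}\prod_{k\in S}\sum_{r}|p_{k,r}|^{2}e^{2r^{2}}\le\|\widehat{\Psi}\|^{2}\exp\Big(C\sum_{k\in S}r_{k}^{2}\Big).
\]
Hence, for every realization,
\[
\log\|\widehat{\Psi}\|^{2}\ge-T(n-m)_{+}+\sum_{a}\log Q(Y_{a})-2m\log2-C\sum_{k\in S}r_{k}^{2}.
\]
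By~\eqref{eq:match} and Lemma~\ref{lem:X}, the last sum has expectation at most $CN$. Now use~\eqref{eq:target} and Lemma~\ref{lem:free}, divide by $N$, and let $N\to\infty$.

Under (L), no derivatives are needed. Regard $\Lambda'$ as a set of $m$ integer points of $\mathbb{R}/N\mathbb{Z}$. By~\eqref{eq:CB} and the same bound on the row norms,
\[
\det(\sigma^{2}I+\Phi\Phi^{*})\ge\sigma^{2(n-m)_{+}}Q(\Lambda').
\]
The counting discrepancy of $\Lambda'$ is $Z+O(1)$, so Lemmas~\ref{lem:energy} and~\ref{lem:queue} give the claim.
\end{IEEEproof}

\subsection{The scaling law and its consequences}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We show that, uniformly for $0<\gamma\le1$,
\begin{equation}
\ent(\gamma)=-T\Delta_{+}+\frac{2v}{q}\log(|\Delta|+1/T)+O(1).\label{eq:law}
\end{equation}
The upper bound is Proposition~\ref{prop:upper}. The lower bound is Proposition~\ref{prop:lower} when $\gamma\le(1+\gs)/2$ and $|\Delta|\ge\gs/T$. If $\gamma>(1+\gs)/2$, apply that proposition at $\gamma'=(1+\gs)/2$ and use~\eqref{eq:thin}. If $|\Delta|<\gs/T$, do the same at $\gamma'=\gs(1-1/T)$. In this last case $T(\gamma-\gamma')\le2$, and the change in $v$ costs only $O(T^{-1}\log T)$.

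For $\gamma\ge\gs/2$ we have $\log\exi\{P\}=\ent(\gamma)/\gamma+O(1)$. Also $2v/(q\gamma)=\beta+O(|\Delta|)$, and $|\Delta|\log(|\Delta|+1/T)$ is bounded. This gives~\eqref{eq:main}. For $\gamma<\gs/2$, both sides of~\eqref{eq:main} are of order one, because $\exi\{P\}$ is nonincreasing in $\gamma$ and at most $K(0)$.

Finally, $P$ is the infimum of the errors of finite linear predictors, so it decreases to its noiseless value as $\sigma\downarrow0$. Monotone convergence applied to $\log P$ gives the statement for $\sigma=0$.
\end{IEEEproof}

The two parts of the following corollary have no counterpart in the free model, where the offset from $\gs\log\sigma^{-2}$ stays bounded and the mass of $[0,u]$ is of order $\sqrt{u}$.

\begin{cor}
Assume (J) or (L), and let $\gamma=\gs$.
\begin{enumerate}
\item In the complex model, the mutual information per slot between the signal and the received samples, given the times and arrivals, is
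\[
\gs\log\sigma^{-2}-\frac{2\gs(1-\gs)}{q}\log\log\sigma^{-2}+O(1).
\]
In the real model it is half of this.
\item Let $\nu$ be a weak limit point of the expected eigenvalue counting measures of $K_{\Lambda}$, divided by $N$. Then $\nu([0,u])\asymp1/\log(1/u)$ for small $u>0$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
The information rate in the complex model is $\ent+\gamma T$, so the first part follows from~\eqref{eq:law}.

The eigenvalues lie in $[0,C_{0}]$, so~\eqref{eq:H} and~\eqref{eq:law} give
\[
\psi(T)\triangleq\int\log(u+e^{-T})\,d\nu(u)=-\gs\beta\log T+O(1).
\]
The function $\psi$ is convex and decreasing. Comparing its values at $T/2$, $T$ and $LT$, for a large constant $L$, gives $-\psi'(T)\asymp1/T$ for large $T$. The second part now follows from
\[
\tfrac12\,\nu([0,e^{-T}])\le-\psi'(T)=\int\frac{e^{-T}}{u+e^{-T}}\,d\nu(u)\le\nu([0,e^{-T/2}])+e^{-T/2}.
\]
\end{IEEEproof}

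\section{Conclusions}

\begin{quotation}
More is different.~\cite{anderson}

\hfill--- P.~W.~Anderson
\end{quotation}

For finite-dimensional systems, the Riemannian mean removes the critical probability. For the multiband signals considered here, the same mean detects a continuous transition at zero noise, and noise rounds that transition over a window of width $1/\log(1/\sigma)$. Under jitter, the exponent $2(1-\gs)/q$ has two sources. The factor $1-\gs$ is the ratio of the variance to the mean of the number of arrivals at the threshold. The factor $1/q$ reflects how many bands share those fluctuations. The positions and individual widths of the bands, the shape of the density, and the size of the jitter affect only the constants.

Two cases remain open. The first is that of several bands without jitter. The proof of Proposition~\ref{prop:upper} still applies there, but Remark~\ref{rem:jitter} shows that its bound need not be sharp. It is natural to ask whether aliasing and periodicity of the spectrum modulo one are the only obstructions. The second is that of infinitely many bands, where the theorem suggests, but does not prove, that the transition can become a jump.

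\end{document}
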